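# Approximating Optimal Nash Equilibria of Many-Player Stopping Games with Few Actions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent stochastic games (CSGs) model systems in which many agents pursue their own objectives under uncertainty. Verifying such a system calls for its best equilibrium. Exact questions about equilibrium payoffs are undecidable, and the known general approximation algorithm for Nash equilibria takes exponential time. In this paper, we show that a large number of players does not force an exponential cost. Given an explicitly represented stopping CSG with terminal payoffs in $[0,1]$, we compute a subgame-perfect $\varepsilon$-Nash equilibrium whose social welfare is at least that of every exact subgame-perfect equilibrium, minus $\varepsilon$. For fixed $\varepsilon$ and polylogarithmically many actions per player in each state, the running time is quasi-polynomial in the size of the game and its maximal expected duration, for any number of players. Players randomise independently, with no mediator or public coin. The algorithm also covers all equilibrium payoff vectors, and has a variant for ordinary Nash equilibria. With unrestricted action sets the problem is NP-hard. Under the Exponential Time Hypothesis, polynomial time is impossible even for turn-based games with binary choices.

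## 1 Introduction

Stochastic games describe agents whose repeated choices drive a system through a random sequence of states. They are used to analyse protocols in which participants compete for a channel, share a secret or contribute to a common fund. The designer of such a protocol wants to know how well it can perform when no participant gains by departing from it.

Kwiatkowska, Norman, Parker and Santos [16] express this question in the logic rPATL, using Nash formulae for any number of coalitions. Their algorithm for stopping concurrent stochastic games (CSGs) selects a welfare-optimal equilibrium in each state. They identify its cost as the number of players grows as the main limitation.

There is also a second difficulty. Local selection need not find the best equilibrium of the whole game, since a player may cooperate only in return for a promise about the future (Example 1). The classical remedy is to record one promised payoff per player [2]. Rounding errors accumulate during play, so each promise must be recorded accurately. With $n$ players, expected duration $H$ and error $\varepsilon$, this gives $(H/\varepsilon)^{\Theta(n)}$ vectors of promises. This is exponential even for protocols in which only a few players move at a time.

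In this paper, we show that polylogarithmically many accurate promises suffice at any moment. We obtain a quasi-polynomial approximation scheme for welfare-optimal subgame-perfect Nash equilibria of stopping games with few actions per player (Theorem 1). Neither the number of players nor $H$ enters the exponent more than polylogarithmically.

The reason is that the terminal state carries only logarithmically much information, so few players can have much influence on their own payoffs. We track those players accurately, and keep the others honest by a statistical test. The main obstacles are that tracking one player changes the influence of the others, that a deviator may try to exhaust the tracking capacity, and that no common randomness is available. We complement the algorithm with two lower bounds (Theorem 2).

**Related work.** The existence of a Nash equilibrium with prescribed payoffs is undecidable [22]. Brice, Henzinger and Thejaswini [8] observe that this persists for stopping games. They solve the approximate problem in exponential time and prove it PSPACE-hard when the accuracy is part of the input. Our algorithm improves their upper bound when the accuracy is fixed, the action sets are small and $H$ is polynomial. It gives no improvement for exponentially small $\varepsilon$ or exponentially large $H$.

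Gan and Majumdar [12] approximate optimal *correlated* equilibria of discounted games in time exponential in the number of players. They remove this dependence when boundedly many players move at once and the discount factor and accuracy are constants. Correlated equilibria have also been added to rPATL [17]. For Nash equilibria, ordinary value iteration can fail to converge [15].

Several of our tools have well-known sources. Nets of sparse averages underlie the quasi-polynomial algorithm for normal form games in [18]. The scarcity of pivotal players is studied in [3], and the entropy bound on martingale variation in [19]. Statistical review of players goes back at least to [20]. Alon et al. [4] prove non-constructively that a deviator who causes an unlikely event can be identified; we need an explicit test for one such event. We also use merge-and-reduce summaries [5] and Shapley–Folkman rounding [21].

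## 2 Preliminaries

We write $\mathit{Dist}(X)$ for the distributions over $X$, $\|\cdot\|$ for the maximum norm and $\mathrm{Ent}$ for entropy in natural units.

**Definition 1 (Stopping CSG).** A CSG $\mathsf G$ consists of:

- players $1,\dots,n$, with $n\ge2$;
- a finite set $S$ of states, with initial state $\bar s$ and terminal states $T$;
- for each $s\notin T$, finite nonempty action sets $A_i(s)$, and a rational distribution $\delta(s,a)\in\mathit{Dist}(S)$ for each joint action $a$;
- a rational payoff vector $u(t)\in[0,1]^n$ for each $t\in T$.

An *outcome* at $s$ is a pair $\omega=(a,s')$ with $\delta(s,a)(s')>0$. A *history* is a finite sequence of successive outcomes. A *strategy* maps histories to distributions over a player's actions, and the players draw their actions independently. The game is *stopping* if $T$ is reached almost surely from every state under every profile of strategies.

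A *horizon* is an integer $H$ that bounds the expected number of steps from every state under every profile. One can be computed by linear programming in the Markov decision process (MDP) in which a single controller chooses joint actions. In particular, the bound also holds for correlated play.

The size $|\mathsf G|$ is the bit length of the game when $\delta$ is listed for every joint action. A player is *active* at $s$ if it has at least two actions there. Let $m\ge2$ bound the total number of actions of the active players in any state. At most $\log_2|\mathsf G|$ players are active in a state. So if each player has at most $k$ actions per state, we can take $m=O(k\log|\mathsf G|)$.

**Definition 2 (Equilibria).** Let $u(\sigma\mid h)$ be the expected payoff vector of profile $\sigma$ after history $h$, and let $u(\sigma)$ be its value at the start. The profile is a *subgame-perfect $\varepsilon$-Nash equilibrium* ($\varepsilon$-SPE) if
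$$u_i(\sigma_{-i}[\sigma_i']\mid h)\le u_i(\sigma\mid h)+\varepsilon$$
for all players $i$, strategies $\sigma_i'$ and histories $h$. It is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if this holds for the empty history. We omit $\varepsilon$ when it is zero. The *social welfare* of $\sigma$ is $\sum_iu_i(\sigma)$.

Every stopping game has an SPE, by the fixed-point argument of Fink [10].

**Example 1.** Player 1 either stops with payoffs $(0.5,0,0)$ or passes to player 2, who chooses between $(0.4,0,1)$ and $(0.6,0,0.6)$. The locally optimal equilibrium takes the first of these. Player 1 then stops, and the welfare is $0.5$. Promising the second gives an SPE of welfare $1.2$.

Let the payoff vectors have dimension $d$. For $q\in\mathit{Dist}(T)$ put $u(q)=\sum_tq(t)u(t)$, and let $\mathcal P$ be the set of all such vectors. Let $\mathcal N_\rho\subseteq\mathcal P$ consist of the averages of $\lceil\ln(4d)/\rho^2\rceil$ terminal payoff vectors, with repetitions allowed. By Hoeffding's inequality, every point of $\mathcal P$ is within $\rho$ of $\mathcal N_\rho$. We also use the following standard facts about mutual information $\mathrm I$.

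**Lemma 1.** *Let $t$ be a random terminal state with law $q$, and let $q_\omega$ be its law given a finite random variable $\omega$.*

*(a) $\mathrm I(t;\omega)=\mathrm{Ent}(q)-\mathbb E\,\mathrm{Ent}(q_\omega)\ge2\,\mathbb E\|u(q_\omega)-u(q)\|^2$.*

*(b) If $a_1,\dots,a_n$ are independent functions of $\omega$, then $\mathrm I(t;\omega)\ge\sum_i\mathrm I(t;a_i)$.*

*(c) A martingale $W_0,\dots,W_B$ in $\mathcal P$, on a finite probability space, satisfies $\mathbb E\sum_k\|W_{k+1}-W_k\|^2\le\frac12\ln|T|$.*

*Proof.* Part (a) is Pinsker's inequality. Part (b) follows from the chain rule, since independence gives $\mathrm I(t;a_i\mid a_{<i})=\mathrm I(t,a_{<i};a_i)\ge\mathrm I(t;a_i)$. For (c), draw $t$ at time $B$ with conditional mean payoff $W_B$, apply (a) at each step and telescope. ∎

## 3 Approximate Verification of Nash Formulae

We now state the main result. Throughout, $1/\varepsilon$ is a positive integer.

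**Theorem 1.** *There is a deterministic algorithm that, given a stopping CSG $\mathsf G$, a horizon $H$ and $\varepsilon$, runs in time*
$$(|\mathsf G|H/\varepsilon)^{O(m)}\cdot\exp\!\Big(\big(\log(|\mathsf G|H)/\varepsilon\big)^{O(1)}\Big)$$
*and lists pairs $(v,\sigma)$ of a vector and a description of a profile such that:*

*(a) each $\sigma$ is an $\varepsilon$-SPE with $\|u(\sigma)-v\|\le\varepsilon$;*

*(b) every SPE $\sigma^\star$ satisfies $\|u(\sigma^\star)-v\|\le\varepsilon$ for some listed $v$;*

*(c) one marked profile has social welfare at least that of every SPE, minus $\varepsilon$.*

*The mixed actions of $\sigma$ after a history can be computed in time polynomial in the lengths of the description and the history. The same statement holds with NE in place of SPE throughout.*

The constants hidden in the bound are absolute. In (c), the loss is $\varepsilon$ in total, not per player.

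The theorem decides the following gap version of a threshold query, which we call $\mathrm{Gap}_\varepsilon$. Given $\mathsf G$, $H$ and $x$, distinguish between these cases:

- some SPE has welfare at least $x$;
- every $\varepsilon$-SPE has welfare less than $x-\varepsilon n$.

It suffices to run the algorithm with $\varepsilon/3$ and test whether some listed $v$ has $\sum_iv_i\ge x-\varepsilon n/3$. Interval constraints on individual payoffs, as in [8], are handled in the same way. The NE variant, run from each state, covers the state-by-state equilibrium condition used in [16].

**Probabilistic objectives.** For a Nash formula of [16], the players are the coalitions. Extend each state by the sets of objectives that have already succeeded and failed, and by a step counter for bounded operators. Terminate when all objectives are settled, paying 1 for success. Assumption 1 of [16] makes this a stopping game. Theorem 1 applies with the size of the extended game, which may be exponentially larger if the original states do not record which objectives are settled. For minimising players, replace $u$ by $1-u$.

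**Reward objectives.** Suppose that rewards $r(s,a)\in[0,1]^n$ are collected until termination. Let $H(s)$ be the maximal expected number of steps from $s$, so that $1+\sum_{s'}\delta(s,a)(s')H(s')\le H(s)$. We apply a standard rescaling. From $(s,a)$:

- move to $s'$ with probability $\delta(s,a)(s')H(s')/H(s)$;
- stop with payoff $r(s,a)$ with probability $1/H(s)$;
- otherwise stop with payoff zero.

This divides all expected payoffs after a history ending in $s$ by $H(s)$. Exact equilibria are unchanged and $H$ remains a horizon. An error of $\varepsilon$ in the new game is an error of at most $\varepsilon H$ in total reward. Discounted games are a special case.

## 4 Computing Equilibria of CSGs with Many Players

The algorithm has three parts. The first maintains a coarse promise to all players without accumulating error. The second adds accurate promises to any small set of players. The third chooses this set during play.

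**Labelled MDPs.** A *labelled MDP* has finitely many states $z$, each with a label $c(z)\in\mathcal N_\rho$. Each non-terminal state has a finite set of *choices*, which are rational distributions over states. This set may be empty, in which case the state is a dead end. The payoff is the label of the terminal state reached. We assume that, however choices are made, the expected number of steps is at most $H'$.

A deterministic, history-dependent policy is *$\alpha$-faithful* from $z$ if it avoids dead ends and, after every history of positive probability, its expected payoff is within $\alpha$ of the current label.

Given $\eta$ with $1/\eta$ a positive integer, put
$$r=\frac\eta8,\quad B=\Big\lceil\frac{8\ln(2|T|)}{r^3}\Big\rceil,\quad \mu=\frac r{dH'},\quad J=\Big\lceil\log_2\frac{H'}\mu\Big\rceil,\quad \rho=\frac r{8B+160J^3}.\tag{1}$$

**Proposition 1.** *Given a labelled MDP, one can compute a set of states that contains every state with a $\rho$-faithful policy, together with a deterministic finite-memory $\eta$-faithful policy from each state in the set. The time is polynomial in the size of the MDP and in $(|\mathcal N_\rho|\,6^J/\rho)^{J}$.*

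The important point is that $\rho$ depends only polylogarithmically on $H'$. The proof is in Appendix A.

**Parameters.** Add a player 0 with a single action and payoff $u_0=1-\frac1n\sum_{i\ge1}u_i$. Maximising welfare now means minimising $u_0$. Put
$$\theta=\frac\varepsilon8,\quad \Lambda=3+\Big\lceil\ln\frac{4nH|T|}\theta\Big\rceil,\quad b=\frac{8\Lambda^2}{\theta^2},\quad K=32b\Lambda^2,\quad\eta=K^{-2}.$$
Take $\rho$ from (1) with $d=n+1$ and $H'=2|\mathsf G|H$, and put
$$\xi=\min\Big\{\rho,\frac\theta{4nH}\Big\},\qquad\gamma=\frac\xi{6Hm^2}.$$
A *grid profile* at $s$ gives each player a mixed action in which all probabilities are positive multiples of $\gamma$. A set $I\subseteq\{0,\dots,n\}$ is *admissible* if $0\in I$ and $|I|\le K+2$.

**Positions.** A *position* $z=(s,I,f,c)$ consists of a state, an admissible set of *tracked* players, a promise $f_i\in\{0,\xi,2\xi,\dots,1\}$ for each $i\in I$, and a label $c\in\mathcal N_\rho$. We require $|f_i-c_i|\le\eta$. If $s$ is terminal, we also require $c=u(s)$ and $f_i\ge u_i(s)$. Let $g_i(z)$ be $f_i$ if $i\in I$, and $c_i$ otherwise.

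A *plan* at $z$ is a grid profile $x$ together with, for each outcome $\omega=(a,s')$, a position $z_\omega$ with state $s'$ and the same set $I$. For each tracked or active player $i$ and each action $a_i$, it must satisfy
$$\sum_\omega\big\lfloor\Pr\nolimits_x(\omega\mid a_i)\,g_i(z_\omega)\big\rfloor\le g_i(z)+\begin{cases}2\xi&\text{if }i\in I,\\3\rho&\text{otherwise.}\end{cases}\tag{2}$$
Here $\lfloor\cdot\rfloor$ rounds down to a multiple of $\xi/|\mathsf G|$, which changes the sum by at most $\xi$.

There are too many plans to list, so we build a labelled MDP that chooses a plan in pieces. At a position, the policy chooses $x$. It then passes through the outcomes $\omega_1,\dots,\omega_l$, whose probabilities $p_1,\dots,p_l$ under $x$ are all positive. At stage $k$ it chooses $z_{\omega_k}$. The MDP moves there with probability $p_k/(p_k+\dots+p_l)$, and otherwise goes to stage $k+1$.

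An intermediate state records $z$, $x$, $k$, the at most $m+K+2$ partial sums in (2), and a label chosen by the policy on entry. At stage $l$, only choices that satisfy (2) are available. The expected number of steps is at most $H'$. Since the last stage is reached with positive probability, a deterministic policy that avoids dead ends specifies a complete plan at each visit to a position.

**Pruning.** Let $Z$ initially contain all positions, and repeat the following until $Z$ is stable.

1. Apply Proposition 1 to the MDP restricted to positions in $Z$. Delete the positions that it does not return.
2. Delete $(s,I,f,c)$ if, for some admissible $I'$, there is no $(s,I',f',c)\in Z$ with $f'=f$ on $I\cap I'$.

A *configuration* $y$ is a position together with a memory state of one of the final policies, reachable under that policy. It determines a grid profile $x(y)$, a successor $y[\omega]$ for every outcome, and an expected payoff $V(y)\in\mathcal P$. With expectations taken under $x(y)$ and $\delta$, define
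$$\mathit{adv}_i(y,a_i)=\mathbb E[V_i(y[\omega])\mid a_i]-V_i(y),\qquad\nu_i(y)=\mathbb E[\mathit{adv}_i(y,a_i)^2].$$
The quantity $\nu_i$ measures the influence of player $i$ on its own payoff in the current step.

**Proposition 2.** *The configurations have the following properties.*

*(C1) $\|V(y)-c(y)\|\le\eta$. Moreover $V=u$ at terminal states, and $V(y)=\mathbb E\,V(y[\omega])$ elsewhere.*

*(C2) If $i$ is tracked, then $\mathbb E[f_i(y[\omega])\mid a_i]\le f_i(y)+3\xi$ for every $a_i$.*

*(C3) If $i$ is untracked, then $\mathit{adv}_i(y,a_i)\le3\eta$ for every $a_i$.*

*(C4) For every $y$ and admissible $I'$, there is a configuration with tracked set $I'$, the same state and label, and the same promises to the players tracked in both.*

*Furthermore, for every SPE $\sigma^\star$ there is a configuration with state $\bar s$, tracked set $\{0\}$, $\|c-u(\sigma^\star)\|\le2\rho$ and $f_0\le u_0(\sigma^\star)+2\xi$.*

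We call the change of configuration in (C4) a *switch*. By (C1), it changes $V$ by at most $2\eta$.

**Strategy synthesis.** The bound (C3) does not by itself give an equilibrium, because small advantages add up over $H$ steps. We therefore monitor the untracked players.

Put $\zeta=2K\eta$. For a vector $M$ within $\zeta$ of $\mathcal P$ and nonnegative weights $\kappa_1,\dots,\kappa_n$, define
$$\Phi(M,\kappa)=\max\Big\{\mathrm{Ent}(q)+\sum_{i=1}^n\kappa_i\big(\zeta^2-(u_i(q)-M_i)^2\big):\ q\in\mathit{Dist}(T),\ \|u(q)-M\|\le\zeta\Big\}.$$
This maximises a concave function over a polytope. A fixed polynomial-time routine [13] therefore gives a rational number $F(M,\kappa)$ with
$$\Lambda+\Phi\le F\le\Lambda+\Phi+\xi.$$

The profile $\sigma$ starts in a configuration with state $\bar s$ and tracked set $\{0\}$. In configuration $y$ the players use $x(y)$. Play is divided into *epochs*. At the start of each epoch, set $M=V(y)$ and, for $1\le i\le n$, set $\kappa_i=1/n$, $R_i=0$ and $L_i=1$. After an outcome $\omega=(a,s')$, make the following updates.

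1. For each untracked $i$, replace $\kappa_i$ by $\kappa_i(1+b\nu_i(y))$, and $R_i$ by $\max\{0,R_i+\mathit{adv}_i(y,a_i)\}$. The new weights $\kappa'$ do not depend on $\omega$.
2. Put $M_\omega=M+V(y[\omega])-V(y)$ and $F_\omega=F(M_\omega,\kappa')$. Multiply each $L_i$ by
$$\frac{\mathbb E[F_\omega\mid a_1,\dots,a_i]}{\mathbb E[F_\omega\mid a_1,\dots,a_{i-1}]},$$
with expectations taken under $x(y)$ and $\delta$.
3. Replace $M$ by $M_\omega$ and $y$ by $y[\omega]$.

If the game has not ended, apply the first of these rules whose condition holds, breaking ties by least index.

- **(R1)** If $R_i>\theta$ for some $i$, *accuse* such a player.
- **(R2)** If $\sum_i\kappa_i>K$, accuse a player with the largest $L_i$.
- **(R3)** If some untracked players have $\kappa_i\ge1$, switch so as to add them to the tracked set.

Accusing $i$ ends the epoch. We then switch to the tracked set $\{0,i\}$ and begin a new epoch. An accused player is thus not punished, but only tracked. All the variables are functions of the public history, so each player can compute them alone.

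For each position $(\bar s,\{0\},f,c)\in Z$, the algorithm lists $(c_1,\dots,c_n)$ and the profile started there. It marks a position with the least $f_0$.

**Correctness and complexity.** Appendix B proves Proposition 2 and the guarantees in Theorem 1.

For the running time, note that $\Lambda$ and $J$ are $O(\log(|\mathsf G|H/\varepsilon))$. The numbers $K$, $1/\rho$ and $\log|\mathcal N_\rho|$ are polynomial in $\Lambda/\varepsilon$. The numbers $1/\xi$ and $1/\gamma$ are polynomial in $|\mathsf G|H/\varepsilon$. Hence the MDP has size
$$(|\mathsf G|H/\varepsilon)^{O(m+K)}\,|\mathcal N_\rho|^{O(1)}.$$
Proposition 1 is called at most once per deleted position, plus once more. This gives the stated bound. The bit lengths of the variables maintained during play grow polynomially with the history.

## 5 Lower Bounds

We now show that the bound in Theorem 1 cannot be made polynomial under the Exponential Time Hypothesis (ETH), and that a restriction on the actions is needed. The first reduction uses the square-root grouping familiar from [1, 7]. The second adapts the colouring test of [6].

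**Theorem 2.** *There is a constant $\varepsilon_0>0$ for which the following hold, even when $H=O(|\mathsf G|)$.*

*(a) Under ETH, for no $c>0$ can $\mathrm{Gap}_{\varepsilon_0}$ be solved in time $\exp((\log|\mathsf G|)^{2-c})$, even on acyclic games in which each state has at most one active player, with two actions.*

*(b) With unrestricted action sets, $\mathrm{Gap}_{\varepsilon_0}$ is NP-hard for four players and one non-terminal state.*

*Proof.* (a) We use the following consequence of ETH, sparsification [14] and the quasi-linear PCP theorem [9]. There are constants $g>0$ and $D$ such that, for 3-CNF formulae with $N$ clauses and at most $D$ occurrences per variable, no algorithm running in time $\exp(N^{1-\Omega(1)})$ distinguishes satisfiable formulae from those in which every assignment falsifies at least $gN$ clauses.

Put $k=\lceil\sqrt N\rceil$ and split the variables into at most $3k$ groups of size at most $k$. Greedily colour the clauses with $C\le4Dk$ colours so that clauses of the same colour meet disjoint sets of groups. Each colour has at most $3k$ clauses.

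The game has a *chooser*, whose payoff is always zero, and a player $(j,\alpha)$ for each group $j$ and assignment $\alpha$ to it. For each $j$ in turn, the chooser selects $\alpha$. Player $(j,\alpha)$ then either stops the game or continues, after which the state forgets $\alpha$. Stopping pays 1 to every player of this kind.

If nobody stops, a colour is drawn uniformly and the chooser selects one literal from each clause of that colour. Player $(j,\alpha)$ receives 0 if $\alpha$ falsifies a selected literal, and 1 otherwise. The chooser's selections are made by sequences of binary choices.

Give each $(j,\alpha)$ a passive twin with the complementary payoff. Finally, double the number of players by adding passive ones who receive 1 if nobody stops and 0 otherwise. The game has size $2^{O(k)}$, and its welfare is a constant plus $np/2$, where $p$ is the probability that nobody stops.

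Suppose the formula is satisfiable. Let the chooser follow a satisfying assignment and select true literals, and let the selected players continue. Complete the profile by backward induction. This is an SPE with $p=1$.

In the other case, consider an $\varepsilon_0$-SPE. A player who is offered the chance to stop receives 0 with conditional probability at most $\varepsilon_0$. So the expected number of such players who receive 0 is at most $3k\varepsilon_0$. Each falsified clause of the drawn colour produces a different one, so this expectation is at least $pgN/C$. Thus $p\le48D\varepsilon_0/g\le1/2$ for small $\varepsilon_0$, and the welfare is lower by at least $n/4$. An algorithm as in (a) would distinguish the two cases in time $\exp(O(N^{1-c/2}))$.

(b) Take a graph with $N$ vertices. In each round, players 1 and 2 each choose a vertex and one of three colours. Simultaneously, player 3 chooses a *test*, an ordered pair of equal or adjacent vertices.

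If the two chosen vertices form the test, the game ends. It ends in *success* if the colours are equal for equal vertices or different for adjacent ones, and in *failure* otherwise. If the vertices do not form the test, the game ends in failure with probability $1/(100N^2)$ and otherwise repeats. Player 3 receives $1/2$ on failure and a passive player 4 receives 1 on success. All other payoffs are zero.

Given a proper 3-colouring, let players 1 and 2 choose uniform vertices with their colours. All tests are then equivalent, so we have an SPE. Success has probability at least $100/101$, and the welfare exceeds $0.99$.

Suppose there is no proper 3-colouring. After any history, consider the most likely colour that each of players 1 and 2 gives to each vertex. These two colourings fail some test. By independence, this test fails with probability at least $1/9$ when its vertices are chosen. Player 3 can therefore secure $1/18$. The welfare equals 1 minus the payoff of player 3, so it is at most $17/18+\varepsilon_0$ in any $\varepsilon_0$-NE. Any $\varepsilon_0\le1/200$ gives the required gap. ∎

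## 6 Conclusions

We have shown that, for explicit stopping CSGs with few actions per player and fixed accuracy, optimal subgame-perfect Nash equilibria can be approximated in time quasi-polynomial in the size and horizon of the game. The number of players is unrestricted and no correlation device is used.

The result concerns complexity: the polylogarithm in the exponent has a high degree, and we do not expect the algorithm to be practical as it stands. It remains open how far this degree can be lowered towards the bound of Theorem 2(a). A practical question is whether tracking only the influential players is a useful refinement strategy for model checkers.

## A Correctness of the Algorithm for Labelled MDPs

We prove Proposition 1 in three steps. We first make the labels reliable on small trees, then find a randomised policy, and finally remove the randomisation.

**Monitoring paths.** For a path $\pi=z_0\alpha_0z_1\cdots z_k$, let $p_t$ be the probability of its first $t$ steps under the choices $\alpha_0,\alpha_1,\dots$. Put
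$$P(\pi)=p_k,\qquad X(\pi)=\sum_{t<k}p_t\sum_{z\ne z_{t+1}}\alpha_t(z)c(z).$$
The *defect* of $\pi$ is
$$\mathrm{def}(\pi)=X(\pi)+P(\pi)c(z_k)-c(z_0)=\sum_{t<k}p_t\Big(\sum_z\alpha_t(z)c(z)-c(z_t)\Big).$$
Concatenating two paths gives the pair $(P_1P_2,\,X_1+P_1X_2)$ and the defect $\mathrm{def}_1+P_1\mathrm{def}_2$.

Every segment of a run of a $\rho$-faithful policy has defect of norm at most $2\rho$. Indeed, the first expression for the defect vanishes when labels are replaced by conditional expected payoffs, and its positive weights sum to 1.

A *window* is a segment of length $2^j$, with $j\le J$, that starts at a time divisible by $2^j$. We summarise a window by a multiple $\hat P$ of $\lambda=\rho6^{-J}$ and a point $\hat x\in\mathcal N_\rho$. The summary represents the pair $(\hat P,\hat X)$ with $\hat X=(1-\hat P)\hat x$.

For a single step, start from the true pair. For a longer window, concatenate the pairs represented by its two halves. In both cases we get a pair $(P^\circ,(1-P^\circ)x^\circ)$ with $x^\circ\in\mathcal P$. Round $P^\circ$ down and round $x^\circ$ to the net. This changes the second component by at most $(1-P^\circ)\rho+\lambda$.

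With $e_j=6^j\lambda$, a window of length $2^j$ satisfies
$$|\hat P-P|\le e_j,\qquad\|\hat X-X\|\le(j+1)\rho(1-P)+e_j.$$
This is clear for $j=0$. Concatenating two such summaries gives errors of at most $2e_j$ and $(j+1)\rho(1-P)+3e_j$, because $(1-P_1)+P_1(1-P_2)=1-P$. Rounding adds at most $\lambda$ and $(1-P)\rho+3e_j$ respectively, which completes the induction.

A summary and the two end labels thus estimate the defect of a window to within $(J+3)\rho$. A deterministic *monitor* stores the time modulo $2^J$ and, for each $j$, at most one summary and its starting label. It rejects when a completed window has an estimated defect of norm greater than $(J+5)\rho$.

Form the reachable product of the MDP with the monitor, and forbid every choice that can cause rejection. No $\rho$-faithful policy is affected. In the product, each window has defect at most $(2J+8)\rho$. A path of length at most $2^J$ splits into at most $2(J+1)$ windows, so its defect is at most $40J^2\rho$. We work in this product from now on.

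A *block* is a tree of histories from a non-terminal state, with one choice fixed at each inner node. It is cut off exactly at the nodes that are terminal or have probability at most $\mu$. The probabilities of its inner nodes sum to at most $H'$, so there are at most $H'/\mu\le2^J$ of them.

**Lemma 2.** *For every inner node $g$ of a block, the expected label of the leaf reached from $g$ is within $r/2$ of $c(g)$.*

*Proof.* From $g$, follow most probable children down to a leaf. Start a new path in the same way at every other inner child, and continue recursively. Each inner node below $g$ lies on exactly one path. The difference to be bounded is therefore the sum of the defects of the paths, weighted by the probabilities of their starting nodes given $g$.

The paths of generation $j$ start at incomparable nodes, so their weights sum to at most 1. Each of these weights is at most $2^{-j}$ and exceeds $\mu$, so $j\le J$. The total is at most $(J+1)40J^2\rho\le r/2$. ∎

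**A randomised policy.** A *move* $e$ is either a terminal state or a state together with a choice. It inherits the label of its state. A step is a *jump* if it changes the label by more than $2r$. Let $j(e)$ be the probability that executing $e$ gives a jump.

We divide runs into *phases*. A phase begins by executing its *anchor* $e_0$. Each move $e$ selected afterwards ends the phase, before being executed, with probability
$$\psi(e)=\begin{cases}1&\text{if $e$ is terminal or }\|c(e)-c(e_0)\|>r,\\\min\{1,j(e)/r\}&\text{otherwise.}\end{cases}$$
The move that ends a phase is the anchor of the next.

Let $E$ be a set of moves containing the terminal ones. Call $e_0$ *supported* by $E$ if some randomised policy that selects only moves in $E$ makes the expected label of the next anchor lie within $2\rho$ of $c(e_0)$. This is a linear feasibility problem in the expected numbers $x_e\ge0$ of selections of moves $e\in E$:
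$$\sum_{e\text{ at }z}x_e=\Pr(z\mid e_0)+\sum_ex_e(1-\psi(e))\Pr(z\mid e)\quad\text{for all }z,$$
$$\Big\|\sum_ex_e\psi(e)c(e)-c(e_0)\Big\|\le2\rho.$$
All policies have finite expected duration. Hence a solution is realised by selecting the moves at each state with probabilities proportional to $x_e$.

Start with all moves, and delete unsupported non-terminal moves until none remains. No move used by a $\rho$-faithful policy is ever deleted, since by optional stopping the continuation of that policy supports it. We return the terminal states and the states which, with a fresh monitor, still have a move.

Use such a move as the first anchor, and follow the linear program's solution in each phase. This gives a finite Markov chain whose states $\chi$ record a state of the product and the current anchor, if any. In each step a lottery chooses an *option*, namely a move and the updated anchor, and the move is then executed. Let $U(\chi)$ be the expected payoff from $\chi$.

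**Lemma 3.** *Every reachable $\chi$ satisfies $\|U(\chi)-c(\chi)\|\le6r$.*

*Proof.* We first bound the number of phases from any anchor. Let $c_0,c_1,\dots$ be the labels of the successive anchors, held constant after termination. Their conditional drift is at most $2\rho$ per phase. Let $W_k$ be the expectation of $c_B$ given the anchors up to the $k$th. Then $W$ is a martingale in $\mathcal P$, and $\|W_k-c_k\|\le2\rho B\le r/4$.

Call a phase *far* if $\|c_{k+1}-c_k\|>r$. Such a phase moves $W$ by at least $r/2$. By Lemma 1(c), the expected number of far phases among the first $B$ is at most $2\ln|T|/r^2$.

An executed move has its label within $r$ of the current anchor, so every jump ends a far phase. A selected non-terminal move $e$ is executed whether or not it ends the phase. It gives a jump with probability $j(e)$, and it ends the phase by the second case of $\psi$ with probability at most $j(e)/r$. The expected number of such endings in the first $B-1$ phases is therefore at most $2\ln|T|/r^3$.

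It follows that
$$\mathbb E\min\{\text{number of phases},B\}\le1+4\ln|T|/r^3\le B/2.$$
So, from every anchor, the probability of $B$ or more phases is at most $1/2$. The expected number of phases is then at most $2B$. Hence the expected payoff from an anchor is within $4\rho B\le r/2$ of its label.

Now consider any $\chi$. If it has no anchor yet, or the phase ends there for certain, we are done. Otherwise its label is within $r$ of $c(e_0)$. Unless the phase ends with a jump, the next anchor has its label within $3r$ of $c(e_0)$, and so within $4r$ of $c(\chi)$. Since $(1-\psi(e))j(e)\le r\psi(e)$ for every non-terminal move, the probability of a jump in the rest of the phase is at most $r$. The total error is at most $4r+r+r/2$. ∎

**Removing the lotteries.** Consider blocks $\beta$ from a non-terminal $\chi$ that fix an option of positive probability at each inner node. Node probabilities count only the transitions of the MDP, not the lotteries. If the leaves $\ell$ have probabilities $p_\ell$ and chain states $\chi_\ell$, put $U(\beta)=\sum_\ell p_\ell U(\chi_\ell)$.

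We can compute a set $\mathcal B(\chi)$ of at most $d+1$ blocks whose values have $U(\chi)$ in their convex hull. Start with the tree that consists of the root alone. In each round, expand one unfinished node of each current tree by every possible option. The value of the old tree is an average of the values of the new ones. Then retain at most $d+1$ trees, by taking a basic solution of the linear system that expresses $U(\chi)$ as a convex combination. All trees are complete after at most $2^J$ rounds. For terminal $\chi$, let $\mathcal B(\chi)$ contain only the trivial tree.

For each of these blocks $\beta$,
$$U(\beta)\in\sum_\ell p_\ell\,\mathrm{conv}\{U(\beta'):\beta'\in\mathcal B(\chi_\ell)\}.$$
This linear system has $d$ equations and one normalisation per leaf. In a basic solution, at most $d$ leaves use more than one block. These leaves are non-terminal, so each has probability at most $\mu$. Rounding gives a single $\beta_\ell\in\mathcal B(\chi_\ell)$ for each leaf, with
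$$\Big\|U(\beta)-\sum_\ell p_\ell U(\beta_\ell)\Big\|\le d\mu.$$

The deterministic policy follows $\beta$ and, at leaf $\ell$, continues with $\beta_\ell$. It uses at most $H'$ blocks in expectation, so its payoff from the root of $\beta$ is within $d\mu H'=r$ of $U(\beta)$. By Lemmas 2 and 3, $U(\beta)$ is within $6r+r/2$ of the root's label.

The payoff at any inner node is an average of payoffs at roots of subsequent blocks. One more application of Lemma 2 puts it within $r+6r+r/2+r/2=\eta$ of that node's label. All steps take time polynomial in the size of the product and $2^J$. This proves Proposition 1. ∎

## B Correctness of the Equilibrium Construction

**Proof of Proposition 2.** Property (C1) follows from faithfulness, and (C4) from the second pruning rule. Removing the rounding from (2) gives (C2). For an active untracked player, it gives $\mathbb E[c_i(y[\omega])\mid a_i]\le c_i(y)+4\rho$. Together with (C1) and $4\rho\le\eta$, this yields (C3). An inactive player has advantage zero.

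For the last claim, take an SPE $\sigma^\star$ and round it to a grid profile after each history. For each player, set aside one most probable action. Give each action outside the support weight $\gamma$. Round every other probability up to the grid and add $\gamma$. The action set aside receives the remaining weight, which is at least $2\gamma$.

Call the result $\sigma^\circ$, and put $w(h)=u(\sigma^\circ\mid h)$. Each joint action distribution has moved by at most $2m\gamma\le\xi/(3H)$ in total variation. Coupling the two profiles gives $\|w(h)-u(\sigma^\star\mid h)\|\le\xi/3$. The one-step equilibrium inequalities of $\sigma^\star$ therefore imply
$$\mathbb E_{\sigma^\circ}[w_i(h\omega)\mid a_i]\le w_i(h)+\xi\qquad\text{for all }h,i,a_i.\tag{3}$$

For a history $h$ and an admissible $I$, define a position $z(h,I)$. Its label is a net point nearest to $w(h)$, and its promises are the $w_i(h)$ rounded up to multiples of $\xi$. By (3), the profile $\sigma^\circ(h)$ and the positions $z(h\omega,I)$ form a plan.

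Follow these plans, and label each intermediate state by a net point nearest to the conditional expected payoff. This is a $\rho$-faithful policy from $z(h,I)$ that visits only positions of the same form. The label and the individual promises do not depend on $I$. By induction, neither pruning rule ever deletes one of these positions. The position for the empty history and $I=\{0\}$ has the required properties. ∎

**Invariants.** The following facts hold along every history. For an untracked player, $\mathit{adv}_i$ has mean zero and lies in $[-1,3\eta]$. Thus $\nu_i\le\mathbb E|\mathit{adv}_i|\le6\eta$, and $b\nu_i\le1$.

Before each step we have $\sum_i\kappa_i\le K$, every $R_i\le\theta$, and $\kappa_i<1$ for every untracked player. Consequently, at all times,
$$\kappa_i\le2,\qquad\sum_i\kappa_i\le2K,\qquad R_i\le\theta+3\eta.$$
Rule (R3) adds at most $K$ players in an epoch. So the tracked set stays admissible, and there are at most $K$ switches inside an epoch. Only switches change $M-V(y)$, so $\|M-V(y)\|\le\zeta$ and $\Phi$ is well defined. Finally, $0\le\Phi\le\ln|T|+2K\zeta^2\le\ln|T|+1$, which gives $\Lambda\le F\le2\Lambda$.

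The next lemma shows that influence uses up the potential. Switches inside an epoch cannot replenish it, since they change neither $M$ nor $\kappa$.

**Lemma 4.** *If a step increases $\sum_i\kappa_i$ by $\Delta$, then, with the expectation taken under $x(y)$,*
$$\mathbb E\,F_\omega\le F(M,\kappa)\exp\Big(\xi-\frac\Delta{8b\Lambda}\Big).$$

*Proof.* Let $q_\omega$ attain $\Phi(M_\omega,\kappa)$, and put $e_\omega=u(q_\omega)-M_\omega$. Since $\mathbb EM_\omega=M$, the distribution $\bar q=\mathbb Eq_\omega$ is feasible for $M$. Draw $t$ from $q_\omega$. Using $\bar q$ to bound $\Phi(M,\kappa)$ from below gives
$$\Phi(M,\kappa)-\mathbb E\,\Phi(M_\omega,\kappa)\ge\mathrm I(t;\omega)+\sum_i\kappa_i\mathrm{Var}(e_{\omega,i}).$$

Put $Y_i=\mathbb E[u_i(q_\omega)\mid a_i]-u_i(\bar q)$ and $Y_i'=\mathbb E[e_{\omega,i}\mid a_i]-\mathbb Ee_{\omega,i}$. Then $\mathit{adv}_i=Y_i-Y_i'$. The actions are independent, so Lemma 1(a,b) gives $\mathrm I(t;\omega)\ge2\sum_i\mathbb EY_i^2$. Also $\mathrm{Var}(e_{\omega,i})\ge\mathbb EY_i'^2$. As $\kappa_i\le2$, the right-hand side above is at least
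$$\sum_i\kappa_i\big(\mathbb EY_i^2+\mathbb EY_i'^2\big)\ge\frac12\sum_i\kappa_i\nu_i\ge\frac\Delta{2b}.$$

Replacing $\kappa$ by $\kappa'$ increases $\Phi$ by at most $\zeta^2\Delta\le\Delta/(4b)$. Hence $\mathbb EF_\omega\le F(M,\kappa)+\xi-\Delta/(4b)$. The claim follows from $1\le F\le2\Lambda$. ∎

Fix a history $h$, and call an epoch *fresh* if it starts after $h$. The epoch in progress at $h$ may already be close to an accusation, so we make no claim about how it ends.

**Lemma 5.** *Suppose that, after $h$, a player $i\in\{0,\dots,n\}$ uses any strategy and the others follow $\sigma$. With probability at least $1-\theta$, no fresh epoch ends by accusing a player other than $i$.*

Player 0 has no choices and is never accused. The case $i=0$ therefore says that, under $\sigma$, with probability at least $1-\theta$ no fresh epoch ends in an accusation.

*Proof.* We first consider (R1). Let $j\ne i$. Since $\kappa_j$ starts at $1/n$ and never exceeds 2, its updates in one epoch satisfy $\sum\ln(1+b\nu_j)\le\ln(2n)$. As $b\nu_j\le1$, this gives
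$$\sum\nu_j\le2\Lambda/b=\theta^2/(4\Lambda).$$

Put $\lambda=2\Lambda/\theta$, so that $\lambda\,\mathit{adv}_j\le1$. From any starting time, sum over the subsequent steps of the same epoch in which $j$ is untracked. The inequality $e^x\le1+x+x^2$ for $x\le1$ shows that
$$\exp\Big(\lambda\sum\mathit{adv}_j-\lambda^2\sum\nu_j\Big)$$
is a supermartingale, as in [11]. This is true whatever $i$ does, because $\mathit{adv}_j$ depends only on $y$ and $a_j$.

If $R_j$ exceeds $\theta$, then for some starting time this supermartingale exceeds $e^\Lambda$. For a given starting time, the maximal inequality bounds the conditional probability of this by $e^{-\Lambda}$. The expected number of starting times is at most $H$. So (R1) accuses a player other than $i$ in a fresh epoch with probability at most $nHe^{-\Lambda}$.

For (R2), let $L_*$ be the product of the factors $F_\omega/\mathbb E[F_\omega\mid a]$ over the epoch so far, and put $L_{-i}=L_*\prod_{j\ne i}L_j$. Each $L_j$ with $j\ne i$ is a nonnegative martingale, and so is $L_{-i}$. To see this, integrate over the next state and then over $a_n,\dots,a_1$ in that order. Each factor that is present has mean 1 for every value of the earlier actions, and no factor is present for $i$.

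These martingales start at 1 in every fresh epoch, and the expected number of fresh epochs is at most $H$. Except with probability $(n+1)He^{-\Lambda}+H\xi$, they all stay below $e^\Lambda$ and the game ends within $1/\xi$ further steps.

Suppose that this holds and that (R2) ends a fresh epoch. During the epoch, $\sum_j\kappa_j$ has risen by more than $K-1$. Lemma 4 and telescoping give
$$L_*\prod_{j=1}^nL_j=\prod_{\text{steps}}\frac{F_\omega}{\mathbb EF_\omega}\ge\frac{F_{\rm end}}{F_{\rm start}}\exp\Big(\frac{K-1}{8b\Lambda}-1\Big)\ge\tfrac12e^{4\Lambda-2}>e^{2\Lambda}.$$
For $i=0$ the left-hand side is $L_{-i}$, a contradiction. For $i\ge1$ it follows that $L_i>e^\Lambda>L_j$ for all $j\ne i$, so $i$ is accused.

The total probability of failure is at most $(2n+1)He^{-\Lambda}+H\xi\le\theta$. ∎

**Proof of Theorem 1 for SPE.** Let $y$ be the configuration after a history $h$ and any switch that it triggers.

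*Payoffs under $\sigma$.* Stop at termination or at the end of the first fresh epoch, just before its final switch. Up to this time, $V$ is a martingale apart from at most $2K+1$ switches. By Lemma 5 with $i=0$, we stop at a terminal state with probability at least $1-\theta$. Hence
$$\|u(\sigma\mid h)-V(y)\|\le2\eta(2K+1)+\theta\le2\theta.\tag{4}$$

*Payoffs under a deviation.* Let player $i\ge1$ deviate after $h$. Define $G$ to be $f_i$ while $i$ is tracked, and $V_i$ otherwise. In both cases $G$ is within $\eta$ of $c_i$. It is nonnegative, and at a terminal state it is at least $u_i$.

Stop at termination, or just before a fresh epoch accuses another player. By Lemma 5, the second case has probability at most $\theta$. The deviator's payoff is therefore at most $\theta$ plus the expected value of $G$ at the stopping time.

Before this time, $i$ can be untracked only in the current epoch and the first fresh one. Each later epoch begins with an accusation of $i$. The changes in $G$ are of three kinds.

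- In a step where $i$ is tracked, the conditional mean increase is at most $3\xi$, by (C2). These steps contribute at most $3\xi H\le\theta$.
- In a step where $i$ is untracked, the conditional mean increase given $a_i$ is $\mathit{adv}_i(y,a_i)$. Within one epoch these terms sum to at most the final value of $R_i$. The two epochs contribute at most $2(\theta+3\eta)$.
- A switch leaves $G$ unchanged if $i$ is tracked before and after it. There are at most $2K+2$ other switches, each contributing at most $2\eta$.

The increments are bounded and the stopping time has finite mean, so optional stopping applies. Initially $G\le V_i(y)+2\eta$. The deviator's payoff is thus at most
$$V_i(y)+4\theta+(4K+12)\eta\le V_i(y)+5\theta.$$
By (4), the gain from deviating is at most $7\theta<\varepsilon$. Since $h$ was arbitrary, $\sigma$ is an $\varepsilon$-SPE. Together with (C1), inequality (4) also gives $\|u(\sigma)-v\|\le2\theta+\eta\le\varepsilon$. This proves (a).

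Part (b) follows from the last claim of Proposition 2.

For (c), player 0 is always tracked and no switch changes $f_0$. By (C2), $u_0(\sigma)\le f_0+3\xi H$, where $f_0$ is the initial promise. The marked position has $f_0\le u_0(\sigma^\star)+2\xi$ for every SPE $\sigma^\star$. The loss in welfare is therefore at most $5n\xi H\le\varepsilon$. ∎

**Proof of Theorem 1 for NE.** Add a component $D$ to each position. It records the set of players who have used an action of weight $\gamma$, with all sets of size at least two merged into one value. Initially $D=\emptyset$. It is updated from the grid profile and the outcome, and it is preserved by switches. This multiplies the number of positions by $n+2$.

Call player $i$ *bound* if $D\subseteq\{i\}$, and regard player 0 as always bound. Impose (2) only for bound players. Update $\kappa_i$ and $R_i$ only for players that are bound and untracked.

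Let $\sigma^\star$ be an NE. At the histories where $i$ alone has left the support of its strategy, replace $\sigma_i^\star$ by a strategy that is optimal against $\sigma^\star_{-i}$ after every history. Such a strategy exists because the game is stopping and the action sets are finite. This changes neither the payoffs nor what any unilateral deviator faces.

The one-step equilibrium inequalities for $i$ now hold wherever no other player has left its support. In the rounding of $\sigma^\star$, the actions of weight $\gamma$ are exactly those outside the support. So (3) holds for bound players. Proposition 2 follows as before, with (C2) and (C3) restricted to bound players.

The invariants, Lemmas 4 and 5, inequality (4) and the proofs of (b) and (c) use those two properties only for player 0 and for players whose counters are updated. They therefore remain valid.

For a deviation by $i$ from the start of the game, also stop when another player first uses an action of weight $\gamma$. This has probability at most $m\gamma H\le\theta$, and $i$ is bound until then. The gain from deviating is at most $8\theta=\varepsilon$. ∎
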